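# The critical dimension for testing partial tail correlation in multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Lee developed a test for zero partial tail correlation that requires no sparsity, with theory for a fixed dimension. In this paper, we determine how fast the dimension can grow for any such test. We consider $n$ i.i.d. regularly varying vectors of dimension $p\ge 8$ with tail index 2. The tail pairwise dependence matrix (TPDM) is assumed to be well conditioned, and the univariate and bivariate tails obey a second-order bound with exponent $\xi\in(0,1]$ and a fixed, not too small constant. For $r$ below a constant, the minimax sample size for distinguishing a zero partial tail correlation from one of size $r$ is
$$p^{1+2/\xi}r^{-2-2/\xi}+p^{3/2+2/\xi}r^{-1-1/\xi},$$
up to constants and a power of $\log(e/r)$. For fixed such $r$, a uniformly consistent test exists if and only if $p=o(n^{2\xi/(3\xi+4)})$, which is $p=o(n^{2/7})$ in the most favorable case. Tests based only on the angles of the $k\ge p-2$ largest observations, including that of Kim and Lee, need a sample larger by a factor of order at least $\sqrt p$. So does estimation of the TPDM in operator norm. The test attaining the bound uses observed values rather than ranks, and requires the constants in the assumptions.

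## 1 Introduction

Much recent work on high dimensional extremes aims to separate direct extremal associations from those transmitted by other variables. One approach starts from the tail pairwise dependence matrix (TPDM) of Cooley and Thibaud (2019) and treats it as a covariance matrix. This leads to the *partial tail correlation*, studied by Lee (2022), Gong et al. (2024) and Kim and Lee (2022). Gong et al. (2024) use it to select sparse networks. Kim and Lee (2022) instead test one coefficient at a time, which has the attraction that no structure is imposed on the graph. Their theory keeps the dimension $p$ fixed, and leaves open how many variables such a test can account for.

The non-extreme setting provides a benchmark. For Gaussian data, the classical test of a partial correlation is consistent against fixed alternatives whenever $n-p\to\infty$, with no sparsity assumption; see Anderson (2003). One might expect the same for extremes, with $n$ replaced by a number of exceedances.

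In this work, we show that the limit is far lower, and we find it exactly. We assume tail index 2, a well conditioned TPDM, and a second-order condition with exponent $\xi\in(0,1]$ on pairs of variables (Assumption 2.1). Under these conditions, zero can be distinguished consistently from a fixed partial tail correlation $r\le r_0$ if and only if
$$n/p^{3/2+2/\xi}\to\infty .$$
The constant $r_0$ approaches 1 as the permitted condition number grows. The lower bound holds even if the margins are known and the two variables are conditionally independent under the null hypothesis. We also obtain the dependence on $r$, up to a power of $\log(e/r)$.

The exponent has the following origin. Suppose an extreme value of one variable is accompanied by values in a group of other variables that are smaller by a factor $\delta$. Such a link adds about $\delta$ to the corresponding TPDM entries, so links with $\delta\asymp1/p$ can together change a partial tail correlation by a constant. The second-order condition allows each link to operate only on an event of probability $\delta^{2+2/\xi}$. We arrange about $p$ links in pairs, so that nothing is learned about the hypothesis until both links of some pair have been observed. As in the birthday problem, this takes about $\sqrt p$ observed links, and hence $n\asymp p^{3/2+2/\xi}$.

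Learning the TPDM in operator norm requires observing a positive fraction of the links, and so $n\gtrsim p^{2+2/\xi}$. We prove the same requirement for the test of Kim and Lee (2022), for every choice of threshold. The optimal test therefore has to work when the TPDM cannot be estimated. We construct it from products of independent estimates at several thresholds.

Earlier statistical theory for the TPDM includes the fixed-dimensional limit theorems of Larsson and Resnick (2012) and Kiriliouk and Zhou (2022). Minimax bounds for the tail index, the stable tail dependence function and the angular measure are given, also in fixed dimension, by Hall and Welsh (1984), Drees and Huang (1998) and Zhang et al. (2023). In growing dimension, Engelke et al. (2021) and Bücher et al. (2026) control many low dimensional estimators simultaneously. Such entrywise control does not determine what is possible for an entry of a dense inverse. We know of no published lower bound for partial tail correlation.

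Several of our tools are borrowed. Hiding a perturbation far in the tail goes back to Hall and Welsh (1984), and coincidence arguments are familiar in distribution testing (Paninski, 2008). Kong and Valiant (2018) replace an inverse covariance matrix by a polynomial that can be estimated without bias. Restricting the joint resolution of pairs of factors is an idea from the higher order influence functions of Robins et al. (2008). Our estimator of the TPDM is related to the marginal expected shortfall of Cai et al. (2015).

Section 2 gives the background and states the testing problem. Section 3 contains the lower bounds, and Section 4 constructs a test attaining them. Section 5 discusses their scope. Technical lemmas and the longest proof are in Appendices A and B.

## 2 Background

We write $[p]=\{1,\dots,p\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

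### 2.1 Regular Variation and Partial Tail Correlation

Let $X\in[0,\infty)^p$ be regularly varying with tail index 2, normalized so that $t^2P[X/t\in\cdot\,]$ converges vaguely to an exponent measure $\nu$ as $t\to\infty$; see Resnick (2007). Let $H$ be the angular measure for the Euclidean norm. The TPDM is
$$\Sigma=(\sigma_{ij})=\int ww^\top H(dw).$$
For nonempty $J\subset[p]$ and $x\in(0,\infty)^J$, put $A_J(x)=\{y:y_i>x_i\text{ for all }i\in J\}$ and $x_*=\min_{i\in J}x_i$. Then
$$\nu(A_J(x))=\int\min_{i\in J}(w_i/x_i)^2\,H(dw).\tag{2.1}$$

Let $L=[p]\setminus\{1,2\}$ and $\Omega=(\omega_{ij})=\Sigma^{-1}$. Kim and Lee (2022, Section 4) define the partial tail correlation through the residuals of a tail regression, and express it by a Schur complement of $\Sigma$. By block inversion, their expression equals
$$\rho_{12\mid L}=-\frac{\omega_{12}}{\sqrt{\omega_{11}\omega_{22}}},$$
which we take as the definition.

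### 2.2 The Testing Problem

The second-order condition of Kim and Lee (2022) concerns one distribution and one sequence of thresholds. To let $p$ grow, we need a quantitative condition. Fix $\xi\in(0,1]$, $D\ge3$ and $\kappa>1$.

**Assumption 2.1.** *The vector $X$ is regularly varying as in Section 2.1, and:*

*(i) for all $J$ with $|J|\in\{1,2\}$ and all $x\in[1,\infty)^J$,*
$$\big|P[X\in A_J(x)]-\nu(A_J(x))\big|\le D\,x_*^{-2-2\xi};\tag{2.2}$$

*(ii) the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.*

**Remark 2.2.** For Pareto margins, (2.2) is the usual requirement that bivariate tail copulas converge uniformly at rate $q^\xi$, where $q=x_*^{-2}$; see Einmahl et al. (2012) and Engelke and Volgushev (2022). Independent Fréchet variables satisfy it with $\xi=1$.

No larger exponent is possible in high dimensions. Indeed, for large fixed $x$, Assumption 2.1 and Jensen's inequality give
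$$\frac{p^2}{4\kappa^2x^4}\le E\Big[\Big(\sum_i 1\{X_i>x\}\Big)^2\Big]\le \frac{\kappa p}{x^2}+\frac{Dp^2}{x^{2+2\xi}}.$$
If $\xi>1$, this fails for large $x$ once $p$ is large enough.

Let $\mathcal P_p$ be the class of laws satisfying Assumption 2.1. For tests $\phi$ based on $n$ i.i.d. copies of $X$, define the minimax risk
$$\mathcal R(n,p,r)=\inf_\phi\Big\{\sup_{\mathcal P_p:\ \rho_{12\mid L}=0}E[\phi]+\sup_{\mathcal P_p:\ |\rho_{12\mid L}|\ge r}E[1-\phi]\Big\}.$$
The relevant sample sizes are
$$\Psi_1=p^{1+2/\xi}r^{-2-2/\xi},\qquad \Psi_2=p^{3/2+2/\xi}r^{-1-1/\xi},\qquad\Psi=\Psi_1+\Psi_2 .$$
Throughout, $c$ and $C$ are positive constants that depend only on $(\xi,D,\kappa)$ and may change from line to line.

## 3 Lower Bounds

Section 3.1 introduces the family of distributions behind all our lower bounds. Section 3.2 treats arbitrary tests, and Section 3.3 gives stronger bounds for angular statistics and for estimation of the TPDM.

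### 3.1 Distributions with Hidden Links

Let $p\ge8$ and $N=\lfloor(p-2)/6\rfloor$, so that $N\ge p/13$. Besides coordinates 1 and 2, select disjoint sets $T_1,T_2$ of $N$ coordinates each. Label $4N$ further coordinates by $(a,j,b)$, with $a\in\{1,2\}$, $j\in[N]$ and $b\in\{0,1\}$. Any remaining coordinates are called *idle*. Given $\beta_1,\beta_2\in(0,1/2]$, put
$$g=\min\Big\{1-\frac1\kappa,\frac{\kappa-1}3\Big\},\qquad \delta_a=\frac{\beta_a}{N},\qquad \lambda_a=\sqrt{1-N\delta_a^2},\qquad s_a=\delta_a^{-1-1/\xi}.$$
Note that $\lambda_a^2\in[3/4,1]$.

As in a max-linear model, the distributions are built from a list of nonnegative *columns*. Write $e_i$ for the standard basis vectors. The following columns are always present:

- $\sqrt g\,(N^{-1/2}e_a+\lambda_ae_i)$, for $a\in\{1,2\}$ and $i\in T_a$;
- $\sqrt{g/2}\,(e_{1jb}+e_{2jb})$, for $j\in[N]$ and $b\in\{0,1\}$;
- $\sqrt{1-g}\,e_i$ for each non-idle $i$, and $e_i$ for each idle $i$.

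The other columns belong to $2N$ *switches*, indexed by $(a,j)$. Put
$$u_{ajb}=\sqrt{g/2}\,e_{ajb},\qquad v_a=\sqrt g\,\delta_a\sum_{i\in T_a}e_i .$$
In state $b\in\{0,1\}$, switch $(a,j)$ contributes the two columns $u_{ajb}+v_a$ and $u_{aj,1-b}$. It thus links coordinate $(a,j,b)$ weakly to the group $T_a$. In a third state $*$, it contributes the three columns $u_{aj0}$, $u_{aj1}$ and $v_a$, and makes no link. Whatever the states, the squares of the $i$th entries of all columns sum to 1 for each $i$.

For $\theta=(\theta_{aj})\in\{0,1\}^{2N}$, let $\Sigma_\theta=\sum cc^\top$, summed over all columns $c$ when the switches are in states $\theta$. Let $\rho(\theta)$ be the corresponding value of $\rho_{12\mid L}$. The next proposition shows that $\rho(\theta)$ depends on whether the two switches with the same index $j$ agree.

**Proposition 3.1.** *There are $c_0>0$ and $r_0\in(0,1)$, depending only on $\kappa$, with $r_0\to1$ as $\kappa\to\infty$, such that the following hold.*

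*(i) The eigenvalues of $\Sigma_\theta$ lie in $[1/\kappa,\kappa]$.*

*(ii) If $\theta_{1j}\ne\theta_{2j}$ for all $j$, then $\rho(\theta)=0$.*

*(iii) If $\theta_{1j}=\theta_{2j}$ for all $j$, $0<r\le r_0$, and $\beta_1\beta_2=\gamma:=\min\{r/c_0,1/4\}$, then $\rho(\theta)\ge r$.*

*Proof.* The diagonal of $\Sigma_\theta$ equals 1. Its nonzero off-diagonal entries are of four kinds:

- $g\lambda_aN^{-1/2}$, between $a$ and $T_a$;
- $gN\delta_a^2$, within $T_a$;
- $g\delta_a/\sqrt2$, between $T_a$ and $(a,j,\theta_{aj})$;
- $g/2$, between $(1,j,b)$ and $(2,j,b)$.

The four corresponding symmetric matrices have norms at most $g$, $g/4$, $g/2$ and $g/2$. Hence $\Sigma_\theta\preceq(1+3g)I$. The columns on the axes give $\Sigma_\theta\succeq(1-g)I$, and (i) follows.

For (ii), put
$$V=\{1\}\cup T_1\cup\{(1,j,\theta_{1j}),(2,j,\theta_{1j}):j\in[N]\}.\tag{3.1}$$
Every column is supported in $V$ or in its complement, and $2\notin V$. Thus $\omega_{12}=0$.

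For (iii), put $t_a=N^{-1/2}\sum_{i\in T_a}e_i$ and $f_a=N^{-1/2}\sum_je_{aj\theta_{aj}}$. The orthonormal vectors $e_1,t_1,f_1,f_2,t_2,e_2$ span an invariant subspace of $\Sigma_\theta$. In this basis $\Sigma_\theta$ acts as $(1-g)I+g\Gamma$, where $\Gamma$ is positive semi-definite and tridiagonal, with diagonal and off-diagonal
$$(1,\ \lambda_1^2+\beta_1^2,\ 1,\ 1,\ \lambda_2^2+\beta_2^2,\ 1),\qquad(\lambda_1,\ \beta_1/\sqrt2,\ 1/2,\ \beta_2/\sqrt2,\ \lambda_2).$$
The cofactor formula gives
$$\omega_{12}=-\frac{g^5\lambda_1\lambda_2\beta_1\beta_2}{4\det\{(1-g)I+g\Gamma\}}.$$
By (i), $\rho(\theta)\ge c_0\beta_1\beta_2$ with $c_0=3g^5/(16\kappa^7)$. This proves (iii) when $\gamma=r/c_0$.

Otherwise $\beta_1=\beta_2=1/2$. Define $r_0$ as the infimum over $N$ of $\rho(\theta)$ in this case. Then $r_0\in[c_0/4,1)$, and (iii) holds.

It remains to find the limit of $r_0$. With $\lambda=\lambda_1=\lambda_2$, the kernel of $\Gamma$ is spanned by $(\lambda,-1,2^{-1/2},-2^{-1/2},1,-\lambda)$. It is one-dimensional because the off-diagonal entries are nonzero. As $\kappa\to\infty$ we have $g\to1$, and $(1-g)\{(1-g)I+g\Gamma\}^{-1}$ converges to the projection onto this kernel. By compactness, the convergence is uniform in $\lambda^2\in[3/4,1]$. Hence $r_0\to1$. ∎

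We now let the states vary with the size of an event. A *schedule with final states $\theta$* assigns to each switch a state that is piecewise constant in $z>0$ and equals $\theta_{aj}$ for $z>s_a$. Let $\mathcal C(z)$ be the list of all columns in use at $z$, and define
$$\Lambda(A)=\int_0^\infty\sum_{c\in\mathcal C(z)}1\{zc\in A\}\,2z^{-3}\,dz.\tag{3.2}$$
The constant schedule gives a homogeneous measure $\nu_\theta$ with TPDM $\Sigma_\theta$.

Given a decomposition $\Lambda=\Lambda'+\Lambda''$ in which $\Lambda''$ has total mass $\pi\le1/2$, generate $X$ as follows. With probability $\pi$, draw $X$ from $\Lambda''/\pi$. Otherwise, let $X$ be the componentwise maximum of a Poisson process with intensity $\Lambda'/(1-\pi)$. For $\Lambda''=0$, this is the standard construction of a max-infinitely divisible law (Resnick, 1987, Chapter 5).

**Proposition 3.2.** *For every schedule with final states $\theta$ and every such decomposition, the law of $X$ belongs to $\mathcal P_p$ and has exponent measure $\nu_\theta$. Moreover, (2.2) holds for all nonempty $J\subset[p]$.*

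*Proof.* Let $A=A_J(x)$ with $x_*\ge1$. Fix a switch $(a,j)$ and a value of $z$. The number of its columns $c$ with $zc\in A$ is the same in all three states, unless $J$ consists of one coordinate $(a,j,b)$ and a nonempty subset of $T_a$. Thus at most one switch contributes to $\Lambda(A)-\nu_\theta(A)$.

For that switch, pick $i\in J\cap T_a$. The number of columns is 0 or 1, and it is 0 unless $z\delta_a>x_i$. The two schedules agree for $z>s_a$. Therefore
$$|\Lambda(A)-\nu_\theta(A)|\le\delta_a^2x_i^{-2}\,1\{x_i<\delta_as_a\}\le x_*^{-2-2\xi},$$
where we used $\delta_as_a=\delta_a^{-1/\xi}$.

The same counting shows that $\Lambda\{y:y_i>x\}=x^{-2}$ for all $i$ and $x>0$. Lemma A.1 then gives $|P[X\in A]-\Lambda(A)|\le2x_*^{-4}$. Since $\xi\le1$, (2.2) holds with constant 3.

In particular, $t^2P[X\in A_J(tx)]\to\nu_\theta(A_J(x))$ for all $J$ and $x$. By inclusion–exclusion, $X$ is regularly varying with exponent measure $\nu_\theta$. Assumption 2.1(ii) follows from Proposition 3.1(i). ∎

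### 3.2 Lower Bound for All Tests

**Theorem 3.3.** *For $p\ge8$, $0<r\le r_0$ and $n\ge1$,*
$$\mathcal R(n,p,r)\ge\max\big\{\exp(-Cn/\Psi_1),\ \exp(-Cn^2/\Psi_2^2)\big\}.$$
*The bound remains valid if both hypotheses are restricted to laws that have margins $P[X_i\le x]=\exp(-x^{-2})$ and satisfy (2.2) for all $J$. At the same time, the null hypothesis may be restricted to laws under which $X$ splits into two independent subvectors, one containing $X_1$ and the other $X_2$.*

*Proof.* Let $P_\theta$ be the law obtained with $\Lambda''=0$ when each switch $(a,j)$ is in state $*$ for $z\le s_a$ and in state $\theta_{aj}$ afterwards. It has the stated margins, and Proposition 3.2 applies. If $\theta_{1j}\neq\theta_{2j}$ for all $j$, every column in use is supported in the set $V$ of (3.1) or in its complement. The two corresponding subvectors are then independent.

Each observation is the maximum of a Poisson process. The part of this process that comes from switch $(a,j)$ with $z>s_a$ has total intensity $2s_a^{-2}$, for either value of $\theta_{aj}$. Say that the switch *fires* if this part is nonempty for at least one of the $n$ observations, and let $F$ be the set of switches that fire. We use two facts.

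(a) Whatever $\theta$ is, the switches fire independently with probabilities $1-e^{-\tau_a}$, where $\tau_a=2n\delta_a^{2+2/\xi}$.

(b) Given $F$, the law of the sample depends on $\theta$ only through $(\theta_{aj})_{(a,j)\in F}$.

If two laws of the sample both dominate $w$ times a common probability measure, then the two error probabilities of any test sum to at least $w$.

*First bound.* Take $\beta_1=2\gamma$, $\beta_2=1/2$ and $\theta_{2j}=1$ for all $j$. Compare $\theta_{1j}\equiv0$ with $\theta_{1j}\equiv1$. By Proposition 3.1, these belong to the null and the alternative, respectively. By (b), the laws of the sample agree given that no switch $(1,j)$ fires. Hence $\mathcal R\ge e^{-N\tau_1}$, and
$$N\tau_1=2nN(2\gamma/N)^{2+2/\xi}\le Cn/\Psi_1.$$

*Second bound.* Take $\beta_1=\beta_2=\sqrt\gamma$, so that $\tau_1=\tau_2=\tau$. Let the $\theta_{1j}$ be independent fair bits. Set $\theta_{2j}=1-\theta_{1j}$ under the null and $\theta_{2j}=\theta_{1j}$ under the alternative. The worst-case error probabilities are at least their averages under these priors.

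Suppose $F$ contains no pair $\{(1,j),(2,j)\}$. By (a), $F$ is independent of $\theta$, so under both priors the bits indexed by $F$ are independent and fair. By (b), the two conditional laws of the sample coincide. Hence
$$\mathcal R\ge\{1-(1-e^{-\tau})^2\}^N=\{e^{-\tau}(2-e^{-\tau})\}^N\ge e^{-N\tau^2}.$$
The last step uses $\log(2-e^{-\tau})\ge\tau-\tau^2$. This holds because the left side vanishes at zero, has slope 1 there, and has second derivative at least $-2$ on $[0,\infty)$. Finally,
$$\sqrt N\,\tau=2n\sqrt N(\sqrt\gamma/N)^{2+2/\xi}\le Cn/\Psi_2. \qquad ∎$$

### 3.3 Lower Bounds for Angular Statistics and the TPDM

Let $R_{(k)}$ be the $k$th largest Euclidean norm in the sample. Let $\mathcal W_k$ be the unordered collection of angles $X/\|X\|$ of the observations with norm at least $R_{(k)}$.

The statistic $z_{n,k}$ of Kim and Lee (2022), computed from the observed vectors with this norm, is a function of $\mathcal W_k$. It inverts a $(p-2)\times(p-2)$ matrix built from these angles, and so requires $k\ge p-2$. The next theorem covers this statistic with any critical value. It also covers regularized versions and choices of $k\ge p-2$ made from the angles.

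**Theorem 3.4.** *Let $p\ge8$, $0<r\le r_0$ and $n\ge p-2$. There are $P_0,P_1\in\mathcal P_p$, with $\rho_{12\mid L}=0$ under $P_0$ and $\rho_{12\mid L}\ge r$ under $P_1$, such that every test $\phi$ based on $(\mathcal W_k)_{p-2\le k\le n}$ satisfies*
$$E_0[\phi]+E_1[1-\phi]\ge1-Cn(r/p)^{2+2/\xi}.$$

*Proof.* Take $\beta_1=2\gamma$ and $\beta_2=1/2$. Write $s=s_1$ and $t=gs^2/4$. Then
$$t\ge c(p/r)^{2+2/\xi}\ge cp^4.$$
If $t$ is below a given constant, the claim holds for any pair of laws once $C$ is large. We may therefore assume that $p+2p\log t\le t/2$.

Keep the switches $(2,j)$ in state 1 for all $z$. To define $P_b$ for $b\in\{0,1\}$, put each switch $(1,j)$ in

- state $*$ for $z\le s/\sqrt2$,
- state $1-b$ for $s/\sqrt2<z\le s$,
- state $b$ for $z>s$.

Let $\Lambda''$ be the part of (3.2) contributed by these switches with $z>s/\sqrt2$. Its mass is $\pi=4Ns^{-2}\le p/t\le1/2$. By Propositions 3.1 and 3.2, $P_0$ and $P_1$ lie in $\mathcal P_p$ and have the required partial tail correlations.

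The measure $\Lambda'$ does not depend on $b$. The intervals $(s/\sqrt2,s]$ and $(s,\infty)$ have the same mass under $2z^{-3}dz$, so the angle of a draw from $\Lambda''/\pi$ has the same law for both values of $b$. The squared norm of such a draw exceeds $t$.

We can therefore couple the two samples so that corresponding observations have equal angles, and have equal norms unless both squared norms exceed $t$. If at most $p-2$ squared norms exceed $t$, then $\mathcal W_k$ is the same in the two samples for every $k\ge p-2$.

It remains to bound $P_b[\|X\|^2>t]$. If $X$ is the maximum of the Poisson process, then $\|X\|^2$ is at most $p$ plus the sum of $\|y\|^2$ over its points $y$ with $\|y\|>1$. These squared norms are dominated by a Poisson process with intensity $2pu^{-2}du$. That process has a point above $t$ with probability at most $2p/t$. The sum of its points in $(1,t]$ has mean $2p\log t$ and variance at most $2pt$. By Chebyshev's inequality,
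$$P_b[\|X\|^2>t]\le\pi+2p/t+8p/t\le11p/t.$$
By Markov's inequality, more than $p-2$ squared norms exceed $t$ with probability at most $11np/\{(p-2)t\}\le15n/t$. ∎

A sample size of the same order in $p$ is needed to estimate the TPDM by any method.

**Proposition 3.5.** *For $p\ge8$ and every estimator $\widehat\Sigma$,*
$$\sup_{\mathcal P_p}P\big[\|\widehat\Sigma-\Sigma\|\ge g/6\big]\ge\tfrac12-Cn/p^{2+2/\xi}.$$

*Proof.* Use the laws $P_\theta$ of Theorem 3.3 with $\beta_1=\beta_2=1/2$, $\theta_{2j}\equiv1$, and independent fair bits $\theta_{1j}$. Let $N_0$ be the number of switches $(1,j)$ that do not fire, and obtain $\theta'$ from $\theta$ by reversing their states. By facts (a) and (b), the joint law of the sample, $F$ and $\theta$ is unchanged when $\theta$ is replaced by $\theta'$.

The matrix $\Sigma_\theta-\Sigma_{\theta'}$ contains an $N\times2N_0$ block of rank one with entries $\pm g\delta_1/\sqrt2$. If $N_0\ge N/2$, this block has norm $g\delta_1\sqrt{NN_0}>g/3$, so $\widehat\Sigma$ is at distance at least $g/6$ from one of the two matrices. The probability in question is thus at least $\frac12P[N_0\ge N/2]$, which is at least $\frac12-\tau_1$ by Markov's inequality. ∎

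## 4 A Test Attaining the Lower Bound

Section 4.1 introduces a statistic whose mean approximates the TPDM. Section 4.2 combines independent copies of it to estimate entries of $\Omega$, and Section 4.3 deduces the critical dimension.

### 4.1 A Pairwise Estimator of the TPDM

Let $B_x=(1\{X_i>x\})_{i\in[p]}$. For $0<\delta\le1/p$, put $s=\delta^{-1/\xi}$ and define
$$Y=\int_s^{s/\delta}B_x\,dx,\qquad G_\delta=\frac s2\big(YB_s^\top+B_sY^\top\big).\tag{4.1}$$
Thus $Y_i$ is the excess of $X_i$ over $s$, with $X_i$ capped at $s/\delta$. Each entry of $G_\delta$ involves at most two components of $X$, and $G_\delta$ has rank at most two. The first property controls the bias, and the second is used to control the variance. Write $\bar\kappa=\kappa+D$.

**Proposition 4.1.** *Under Assumption 2.1, $\|E[G_\delta]-\Sigma\|\le\bar\kappa p\delta$.*

*Proof.* Put $\nu_{ij}(x,x')=\nu\{y:y_i>x,\ y_j>x'\}$, allowing $i=j$. For $a\ge b\ge0$,
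$$\int_s^\infty\Big\{\min\Big(\frac{a^2}{x^2},\frac{b^2}{s^2}\Big)+\min\Big(\frac{a^2}{s^2},\frac{b^2}{x^2}\Big)\Big\}dx=\frac{2ab-b^2}{s}+\frac{b^2}{s}=\frac{2ab}s.$$
By (2.1), it follows that
$$\sigma_{ij}=\frac s2\int_s^\infty\{\nu_{ij}(x,s)+\nu_{ij}(s,x)\}\,dx.$$
We obtain $E[G_\delta]_{ij}$ by stopping this integral at $s/\delta$ and replacing $\nu_{ij}$ by the joint survival function of $(X_i,X_j)$. Both terms in the integrand are at most $\kappa x^{-2}$, so the first change costs at most $\kappa\delta$. By (2.2), the second costs at most $s(s/\delta)Ds^{-2-2\xi}=D\delta$. Every entry of $E[G_\delta]-\Sigma$ is therefore bounded by $\bar\kappa\delta$ in absolute value. ∎

### 4.2 Estimator for the Inverse TPDM

Fix an integer $h\ge1$. For *levels* $\ell=0,\dots,2h$, put
$$\delta^{(\ell)}=\frac{2^{-\ell}}{2\kappa\bar\kappa p},\qquad\Sigma_\ell=E[G_{\delta^{(\ell)}}],\qquad Q_\ell=I-\frac{\Sigma_\ell}{2\kappa},\qquad\Omega_\ell=\Sigma_\ell^{-1}.$$
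By Proposition 4.1, $\|\Sigma_\ell-\Sigma\|\le2^{-\ell}/(2\kappa)$. The eigenvalues of $\Sigma_\ell$ thus lie in $[1/(2\kappa),2\kappa]$, and $\|Q_\ell\|\le q:=1-1/(4\kappa^2)$. We have
$$\Omega_\ell=\frac1{2\kappa}\sum_{j\ge0}Q_\ell^j,\qquad\Omega_{2h}=\Omega_h+2\kappa\sum_{\ell=h+1}^{2h}\Omega_\ell(Q_\ell-Q_{\ell-1})\Omega_{\ell-1}.\tag{4.2}$$

Let $d$ be the least integer with $q^d\le4^{-h}$. Take $2d+1$ disjoint batches of observations, indexed by $i=-d,\dots,d$, each of size $n'=\lfloor n/(2d+1)\rfloor$. Let $\widehat Q_\ell^{(i)}$ be the average of $I-G_{\delta^{(\ell)}}/(2\kappa)$ over batch $i$. Define
$$\widehat\Omega_\ell^\pm=\frac1{2\kappa}\Big(I+\sum_{j=1}^d\widehat Q_\ell^{(\pm1)}\cdots\widehat Q_\ell^{(\pm j)}\Big),$$
$$\widehat\Omega=\widehat\Omega_h^++2\kappa\sum_{\ell=h+1}^{2h}\widehat\Omega_{2h-\ell}^-\big(\widehat Q_\ell^{(0)}-\widehat Q_{\ell-1}^{(0)}\big)\widehat\Omega_{2h-\ell}^+.\tag{4.3}$$
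If $n'=0$, set $\widehat\Omega=0$.

Two features of (4.3) matter. No observation occurs twice in a product, so the estimation errors create no bias. Also, a factor at a high and noisy level is multiplied only by factors at low levels. The proof of the following theorem is given in Appendix B.

**Theorem 4.2.** *Let $p\ge3$ and $0<r<1$. There is a choice of $h$, depending only on $(r,\xi,D,\kappa)$, such that under Assumption 2.1 the entries of $\widehat\Omega$ satisfy*
$$P\big[|\widehat\omega_{ij}-\omega_{ij}|\ge r/(2\kappa)\big]\le C\log^C(e/r)\,\frac\Psi n,\qquad i,j\in[p].$$

### 4.3 The Critical Dimension

Consider the test that rejects when $|\widehat\omega_{12}|\ge r/(2\kappa)$. Since $\omega_{11},\omega_{22}\ge1/\kappa$, the alternative $|\rho_{12\mid L}|\ge r$ implies $|\omega_{12}|\ge r/\kappa$. Theorem 4.2 therefore gives
$$\mathcal R(n,p,r)\le C\log^C(e/r)\,\Psi/n.$$
Together with Theorem 3.3, this proves the main result.

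**Corollary 4.3.** *For the class defined by Assumption 2.1, let $p\ge8$ and $0<r\le r_0$.*

*(i) The least $n$ with $\mathcal R(n,p,r)\le1/2$ lies between $c\Psi$ and $C\Psi\log^C(e/r)$.*

*(ii) For fixed $r$ and any sequence $p=p_n\ge8$,*
$$\mathcal R(n,p,r)\to0\qquad\text{if and only if}\qquad n/p^{3/2+2/\xi}\to\infty.$$

**Remark 4.4.** (i) When $\xi=1$ and $r$ is fixed, the optimal sample size is of order $p^{7/2}$, with no logarithmic factor. The procedures of Section 3.3 need a sample size of order at least $p^4$.

(ii) Split the sample into $\lceil C\log p\rceil$ groups of size $\lceil C\Psi\log^C(e/r)\rceil$, and take entrywise medians of $\widehat\Omega$ over the groups. By Hoeffding's inequality and a union bound, all entries are then within $r/(2\kappa)$ of their targets with probability at least $1-1/p$. If every nonzero partial tail correlation has absolute value at least $r$, this recovers the whole graph. For fixed $r$, the graph can thus be recovered at sample sizes for which the TPDM cannot be estimated consistently in operator norm.

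## 5 Discussion

We have determined how far hypothesis testing for partial tail correlation extends beyond fixed dimension. Over the class of Assumption 2.1, the best test handles polynomially more variables than tests based on the angles of the largest observations. No test reaches $p\asymp n^{2/7}$. These are worst-case statements with unspecified constants. They do not contradict fixed-dimensional limit theory, and they say nothing about a particular data set.

Some questions remain. The bounds in Corollary 4.3(i) differ by a power of $\log(e/r)$. Our test needs to know $(\xi,D,\kappa)$, and we have not studied adaptation or serial dependence. Theorem 3.3 holds for any larger class, including one with no upper bound on the eigenvalues, whereas Theorem 4.2 uses that bound.

Finally, applications usually standardize the margins by ranks. Theorem 3.3 applies to rank-based tests, since it applies to all tests. Theorem 3.4 concerns angles computed before such a transformation. The estimator (4.3) uses the sizes of very large observations, which ranks discard, and we do not know whether a rank-based test attains the same critical dimension.

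## Appendix A: Preliminary Results

The first lemma is used in Proposition 3.2.

**Lemma A.1.** *Let $\Lambda=\Lambda'+\Lambda''$ satisfy $\Lambda\{y:y_i>x\}=x^{-2}$ for all $i$ and $x>0$, where $\Lambda''$ has mass $\pi\le1/2$. Generate $X$ as in Section 3.1. Then for every $A=A_J(x)$,*
$$|P[X\in A]-\Lambda(A)|\le2x_*^{-4}.$$

*Proof.* Let $\Pi$ be a Poisson process with intensity $\mu=\Lambda'/(1-\pi)$, and put $w=x_*^{-2}/(1-\pi)$. Then $\mu\{y:y_i>x_i\}\le w$ for each $i\in J$. Hence
$$P[\max\Pi\in A]\ge1-e^{-\mu(A)}\ge\mu(A)-w^2/2.$$

Fix $i_0\in J$. Suppose that $\max\Pi\in A$ but no point of $\Pi$ lies in $A$. Then some point $y\notin A$ has $y_{i_0}>x_{i_0}$. Let $i(y)$ be the first index in $J$ with $y_i\le x_i$. Some other point $y'$ must have $y'_{i(y)}>x_{i(y)}$. The second factorial moment measure of $\Pi$ is $\mu\otimes\mu$, so the expected number of such pairs $(y,y')$ is at most $w^2$. Thus $P[\max\Pi\in A]\le\mu(A)+w^2$.

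Since $P[X\in A]=\Lambda''(A)+(1-\pi)P[\max\Pi\in A]$, the error is at most $(1-\pi)w^2\le2x_*^{-4}$. ∎

The remaining lemmas are used in Theorem 4.2. For a random $p\times p$ matrix $Z$ with finite second moments, define
$$[Z]_1^2=\sup_{\|v\|=\|w\|=1}E[(v^\top Zw)^2],\qquad[Z]_2^2=\sup_{S,S'}E\big[\|S^{1/2}ZS'^{1/2}\|_F^2\big],$$
where $S,S'$ range over positive semi-definite matrices of Frobenius norm at most 1. Both quantities are seminorms and are invariant under transposition. Taking $S$ and $S'$ of rank one shows that $[Z]_1\le[Z]_2$. If $\bar Z$ is the average of $n'$ independent copies of $Z$, then
$$[\bar Z-E[Z]]_i^2\le[Z]_i^2/n',\qquad i=1,2.\tag{A.1}$$

**Lemma A.2.** *Let $F_1,\dots,F_m$ be independent random matrices with $\|E[F_i]\|\le1$, and put $Z_i=F_i-E[F_i]$. Suppose that $[Z_i]_1\le\eta$ for all $i$, that $[Z_i]_2[Z_j]_2\le\varepsilon$ for all $i\ne j$, and that $m^2\varepsilon\le1$. Then*
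$$\big[F_1\cdots F_m-E[F_1\cdots F_m]\big]_1\le m\eta+m^2\varepsilon.$$

*Proof.* The expectation in the definition of $[Z]_2^2$ equals $\operatorname{tr}(S\,E[ZS'Z^\top])$. Hence
$$[Z]_2^2=\sup_{S'}\|E[ZS'Z^\top]\|_F.$$
It follows that $[Q]_2\le\|Q\|$ for a constant matrix $Q$. Integrating out one factor at a time also gives $[ZZ']_2\le[Z]_2[Z']_2$ for independent $Z$ and $Z'$.

Expand the product, writing $F_i=E[F_i]+Z_i$. Each of the $m$ terms with one random factor has $[\cdot]_1$ at most $\eta$. A term with random factors indexed by a set $\mathcal I$ of size $j\ge2$ has $[\cdot]_1$ at most $\prod_{i\in\mathcal I}[Z_i]_2$. Multiplying the assumed inequality over all pairs in $\mathcal I$ shows that this product is at most $\varepsilon^{j/2}$. These terms contribute at most
$$\sum_{j\ge2}\frac{(m\sqrt\varepsilon)^j}{j!}\le m^2\varepsilon. \qquad ∎$$

The next lemma is the source of the exponent $3/2$ in the upper bound.

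**Lemma A.3.** *Under Assumption 2.1, the matrix (4.1) satisfies*
$$[G_\delta]_1^2\le\bar\kappa s^2p\log^2(1/\delta),\qquad[G_\delta]_2^2\le\bar\kappa s^2p^{3/2}\Big(4+\log\frac1{p\delta}\Big)^2.$$

*Proof.* Put $M=E[\|B_s\|^2YY^\top]$. For $S,S'$ as above,
$$\|S^{1/2}YB_s^\top S'^{1/2}\|_F^2=(Y^\top SY)(B_s^\top S'B_s)\le(Y^\top SY)\|B_s\|^2.$$
Since $[G_\delta]_i\le s[YB_s^\top]_i$, we obtain
$$[G_\delta]_1^2\le s^2\|M\|,\qquad[G_\delta]_2^2\le s^2\|M\|_F.$$

Let $s\le x\le x'\le s/\delta$. By (2.1), $\nu_{ij}(x,x')\le\sigma_{ij}/(xx')$. Moreover, $x^{-2-2\xi}\le\delta/(xx')$, because $x'/x\le1/\delta$ and $x^{-2\xi}\le\delta^2$. Hence (2.2) gives the entrywise bounds
$$0\le E[B_xB_{x'}^\top]\le\frac{\Sigma+D\delta\mathbf 1\mathbf 1^\top}{xx'}.$$
The operator norm is monotone on entrywise nonnegative matrices, and $p\delta\le1$. Thus $\|E[B_xB_{x'}^\top]\|\le\bar\kappa/(xx')$.

For $M_x=E[\|B_s\|^2B_xB_x^\top]$, it follows that
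$$\|M_x\|\le\frac{\bar\kappa p}{x^2},\qquad\operatorname{tr}M_x=\mathbf 1^\top E[B_sB_x^\top]\mathbf 1\le\frac{\bar\kappa p}{sx}.$$
Since $\|M_x\|_F^2\le\|M_x\|\min\{p\|M_x\|,\operatorname{tr}M_x\}$, we get
$$\|M_x\|_F\le\bar\kappa p^{3/2}f(x)^2,\qquad f(x)=x^{-1}\min\{1,x/(ps)\}^{1/4}.$$

For any positive continuous weight $\varphi$, the Cauchy–Schwarz inequality gives
$$M\preceq\Big(\int_s^{s/\delta}\varphi(x)\,dx\Big)\int_s^{s/\delta}\frac{M_x}{\varphi(x)}\,dx.$$
Both matrix norms are monotone on positive semi-definite matrices. The choice $\varphi(x)=1/x$ yields $\|M\|\le\bar\kappa p\log^2(1/\delta)$. The choice $\varphi=f$ yields
$$\|M\|_F\le\bar\kappa p^{3/2}\Big(\int_s^{s/\delta}f(x)\,dx\Big)^2\le\bar\kappa p^{3/2}\Big(4+\log\frac1{p\delta}\Big)^2. \qquad ∎$$

## Appendix B: Proof of Theorem 4.2

We bound the bias and the variance of (4.3) separately, and then choose $h$. Note that $d\le Ch$. Assume for now that $n'\ge1$.

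*Bias.* The batches are independent, so $E[\widehat\Omega_\ell^\pm]=(2\kappa)^{-1}\sum_{j=0}^dQ_\ell^j$. By the choice of $d$ and Proposition 4.1,
$$\|E[\widehat\Omega_\ell^\pm]-\Omega_\ell\|\le C4^{-h},\qquad\|\Omega_\ell-\Omega\|\le C2^{-\ell},\qquad\|Q_\ell-Q_{\ell-1}\|\le C2^{-\ell}.$$
For $h<\ell\le2h$, each of $E[\widehat\Omega_{2h-\ell}^\pm]$, $\Omega_\ell$ and $\Omega_{\ell-1}$ is therefore within $C2^{\ell-2h}$ of $\Omega$.

The three factors in each summand of (4.3) are independent. Thus the mean of the $\ell$th summand differs from the $\ell$th summand of (4.2) by at most $C2^{\ell-2h}2^{-\ell}=C4^{-h}$. Summing over $\ell$ and adding $\|\Omega_{2h}-\Omega\|$, we obtain, for some constant $C_1\ge1$,
$$\|E[\widehat\Omega]-\Omega\|\le C_1h4^{-h}.\tag{B.1}$$

*Variance.* When expanded, (4.3) is a linear combination of at most $Ch^3$ products, with bounded coefficients. Each product has at most $2d+1$ factors $\widehat Q_\ell^{(i)}$, taken from distinct batches. The levels of any two factors in the same product sum to at most $2h$.

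The threshold at level $\ell$ is $s=(2\kappa\bar\kappa p2^\ell)^{1/\xi}$. By (A.1) and Lemma A.3,
$$[\widehat Q_\ell^{(i)}-Q_\ell]_1^2\le\frac{Cp^{1+2/\xi}4^{\ell/\xi}h^2\log^2p}{n'},\qquad[\widehat Q_\ell^{(i)}-Q_\ell]_2^2\le\frac{Cp^{3/2+2/\xi}4^{\ell/\xi}h^2}{n'}.$$
Lemma A.2 therefore applies to every product with
$$\eta^2=\frac{Cp^{1+2/\xi}4^{2h/\xi}h^2\log^2p}{n'},\qquad\varepsilon=\frac{Cp^{3/2+2/\xi}4^{h/\xi}h^2}{n'},$$
provided that $(2d+1)^2\varepsilon\le1$. In that case the triangle inequality gives
$$[\widehat\Omega-E[\widehat\Omega]]_1\le C(h^4\eta+h^5\varepsilon).\tag{B.2}$$

*Choice of $h$.* Let $h$ be the least positive integer with $C_1h4^{-h}\le r/(4\kappa)$. Then
$$4^h\le Ch/r,\qquad c\log(e/r)\le h\le C\log(e/r).$$
Using $n'\ge n/(Ch)$, we obtain
$$\eta^2\le Ch^Cr^2\,\frac{\Psi_1\log^2p}{n},\qquad\varepsilon\le Ch^Cr\,\frac{\Psi_2}n.$$

The factor $\log^2p$ can be absorbed. If $p^{1/4}\le r^{-1-1/\xi}$, then $\log p\le Ch$. Otherwise,
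$$\Psi_2/\Psi_1=p^{1/2}r^{1+1/\xi}>p^{1/4}\ge c\log^2p.$$
In both cases $\Psi_1\log^2p\le Ch^2\Psi$.

Put $\zeta=C_2h^{C_2}\Psi/n$, where $C_2$ is a sufficiently large constant. If $\zeta>1$, the theorem is trivial. If $\zeta\le1$, then $n'\ge1$ and $(2d+1)^2\varepsilon\le1$, and (B.2) gives
$$[\widehat\Omega-E[\widehat\Omega]]_1\le r\sqrt\zeta .$$
Every entry $\widehat\omega_{ij}$ thus has variance at most $r^2\zeta$. By (B.1), its bias is at most $r/(4\kappa)$. Chebyshev's inequality yields
$$P\big[|\widehat\omega_{ij}-\omega_{ij}|\ge r/(2\kappa)\big]\le16\kappa^2\zeta,$$
which completes the proof. ∎
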